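# Worst-Case Generalization of Gaussian signSGD in High Dimension: One Square Root per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise before the sign operator makes the expected signSGD update Lipschitz in the gradient. A recent analysis uses this fact to prove generalization bounds of order $1/n$, at the price of dimension-dependent factors for losses that are smooth in the Euclidean norm. We determine how far such bounds can be improved. Our upper and lower bounds on the worst-case expected generalization error match up to a polynomial in the number of steps $T$.

First, consider convex, Lipschitz, smooth losses, with step size and noise level both fixed multiples of $d^{-1/2}$. With batch size $b$ and dimension $d\gtrsim T^4b^2\log(2b)$, the rate is $b^{1-2^{1-T}}/n$. Full-batch training therefore has the successive rates $n^{-1},n^{-1/2},n^{-1/4},\dots$, and can incur a constant gap after about $\log_2\log_2n$ steps.

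Second, consider single-sample updates on $\beta$-smooth losses whose gradients differ boundedly between examples. For a fixed step size $\eta$, a fixed noise level $\sigma\ge\beta\eta$, large $d$ and $T\le\log d$, the rate is $d^{1/2-2^{-T-1}}/n$, against $d^{1/2}/n$ without noise.

## 1 Introduction

SignSGD moves every coordinate by the same amount, in the direction given by one bit of a stochastic gradient (Bernstein et al., 2018). The sign is discontinuous, so the stability analysis of SGD (Hardt et al., 2016) does not apply to it. A standard modification, Gaussian signSGD, perturbs the gradient before taking its sign (Chen et al., 2019).

Anonymous (2026) analyzed the generalization of this method. When two runs share their noise, the expected $\ell_1$ distance between their sign vectors is at most a constant times the $\ell_1$ distance between their gradients. This gives a linear stability recursion and bounds of order $1/n$. That paper also shows that sufficient noise strictly improves on clean signSGD in the worst case, after one update.

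Two questions remain. For a loss that is $\beta$-smooth in the Euclidean norm, the recursion is applied with the $\ell_1$ constant $\sqrt d\beta$, so each step can cost a further factor of order $\sqrt d$. Is any such loss real? And does the advantage over clean signSGD last beyond the first update?

We answer both questions by showing that the correct Euclidean recursion is not linear. Suppose that two runs disagree in a small fraction $x$ of their coordinates. Since the iterates lie on a lattice, their Euclidean distance is proportional to $\sqrt x$. A smooth loss can turn this distance into a gradient difference spread over many coordinates, and the next update then disagrees in a fraction proportional to $\sqrt x$. We show that a strongly convex loss can sustain the map $x\mapsto\sqrt x$ at every step and use it to memorize a whole batch.

**Table 1:** Worst-case generalization error for fixed $T$. The classes are defined in Section 3.

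| Reference | Batch | Class | Regime | Bound |
|---|---|---|---|---|
| Anonymous (2026), Theorem 5 | $1$ | $\mathcal C_{\rm nc}$ | $T=1$; $\eta,\sigma$ fixed | $O(\sqrt d/n)$ |
| Theorem 4 | $1$ | $\mathcal C_{\rm nc}$ | $T=1$; $\eta,\sigma$ fixed; large $d$ | $\Theta(d^{1/4}/n)$ |
| Theorem 4 | $1$ | $\mathcal C(\beta,D)$ | $\eta$ and $\sigma\ge\beta\eta$ fixed; large $d$ | $\Theta(d^{1/2-2^{-T-1}}/n)$ |
| Theorem 3 | $b$ | $\mathcal C_{\rm cv}$, $\mathcal C_{\rm nc}$ | $\eta,\sigma\propto d^{-1/2}$; $d\gtrsim b^2\log(2b)$ | $\Theta(b^{1-2^{1-T}}/n)$ |

We make three contributions.

1. We prove an upper bound for smooth losses with bounded gradient differences, without convexity. In sufficiently high dimension, we match it up to a polynomial in $T$ with losses of condition number three.
2. For convex, Lipschitz, smooth losses and $\eta,\sigma\propto d^{-1/2}$, we find the exact exponent of the batch size after every step. In particular, the full-batch method has no dimension-free $O(1/n)$ bound, even for $T=2$.
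3. For single-sample updates, we find the exact exponent of the dimension. This separates Gaussian from clean signSGD for every fixed $T$ and large $d$. The advantage shrinks to at most a polynomial in $T$ after about $\log_2\log_2d$ steps.

## 2 Related Work

**Generalization of sign-based methods.** The closest work is Anonymous (2026). We use its shared-noise coupling and its observation that parity preserves the order of coupled coordinates. Banerjee et al. (2022) bound the generalization error of a logistic noisy sign method when the noise scale exceeds the Euclidean discrepancy between sample gradients. The bound of Huang et al. (2026) for clean signSGD depends on the smallest nonzero gradient coordinate. Boudou et al. (2026) show that non-affine gradient aggregation can destroy monotonicity. Our mechanism is different, since it persists when the expected update is exactly a gradient step (Remark 1).

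**Optimization on a grid.** Shin & Park (2026) study gradient methods with stochastic rounding. They prove a one-step generalization lower bound of order $d^{1/4}/n$, and argument-stability bounds that reach order $n^{-1/2}$ for separable losses. The single square root lost in passing from $\ell_1$ to $\ell_2$ on a grid already appears there. To our knowledge, its iteration and the resulting generalization lower bounds are new.

**Instability in convex learning.** On smooth convex Lipschitz losses, ordinary gradient methods with suitably small steps have the same worst-case rate for all data-independent batch schedules (Nikolakakis et al., 2023). Exponential instability is known for accelerated gradient descent (Attia & Koren, 2021) and for mirror descent (Vansover-Hager et al., 2026). An exponential mechanism needs about $\log n$ steps to amplify a perturbation of size $1/n$, whereas ours needs about $\log\log n$.

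We borrow the use of codes from Feldman (2016), and the idea of storing the sample in the iterate from nonsmooth lower bounds such as that of Schliserman et al. (2024). Building worst-case functions by smooth interpolation follows Taylor et al. (2017).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\Phi,\phi$ for the standard normal distribution function and density. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz in this norm. A problem $(f,\mathcal D)$ consists of a data distribution and a jointly measurable loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ with $\mathbb E|f(0,Z)|<\infty$. The training set is $S=(z_1,\dots,z_n)\sim\mathcal D^n$.

**Definition 1 (Gaussian signSGD).** *Fix $\eta,\sigma>0$ and $1\le b\le n$. Starting from $W_0=0$, let*
$$W_{t+1}=W_t-\eta\,\mathrm{sign}\Big(\frac1b\sum_{i\in B_t}\nabla f(W_t,z_i)+\xi_t\Big),$$
*where $B_t$ is a uniformly random $b$-element subset of $[n]$ and $\xi_t\sim\mathcal N(0,\sigma^2I_d)$, all drawn independently. Clean signSGD has $\xi_t=0$.*

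The case $b=1$ is the algorithm analyzed by Anonymous (2026). A coordinate with gradient $v$ has expected sign $q(v)=2\Phi(v/\sigma)-1$. The largest slope of $q$ is $\kappa=q'(0)=\sqrt{2/\pi}/\sigma\le1/\sigma$.

**Definition 2 (Generalization error).** *Let*
$$\mathrm{gen}_T(f,\mathcal D)=\Big|\mathbb E\Big[\mathbb E_{Z\sim\mathcal D}f(W_T,Z)-\frac1n\sum_{i=1}^nf(W_T,z_i)\Big]\Big|.$$
*Its supremum over a class $\mathcal C$ is $\mathcal E_T(\mathcal C)$. The corresponding supremum for clean signSGD is $\mathcal E_T^0(\mathcal C)$.*

**Definition 3 (Problem classes).** *The class $\mathcal C(\beta,D)$ contains the problems with $\beta$-smooth sample losses such that*
$$\|\nabla f(w,z)-\nabla f(w,z')\|\le D\quad\text{for all }w,z,z'.$$
*As in Anonymous (2026), $\mathcal C_{\rm nc}$ contains the problems with globally $L$-Lipschitz and $2L$-smooth sample losses, and $\mathcal C_{\rm cv}$ is its convex subclass. Thus $\mathcal C_{\rm cv}\subset\mathcal C_{\rm nc}\subset\mathcal C(2L,2L)$.*

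**Lemma 1 (Bousquet & Elisseeff, 2002, Lemma 7).** *Let $W_T'$ be the output when $z_1$ is replaced by an independent $z'\sim\mathcal D$. Then $\mathrm{gen}_T(f,\mathcal D)=|\mathbb E[f(W_T,z')-f(W_T',z')]|$.*

## 4 Generalization Error of Gaussian signSGD over Several Steps

We first give general upper and lower bounds. We then specialize them to the dependence on the batch size and on the dimension. All proofs are in the appendices.

### 4.1 Matching Bounds for Smooth Losses

**Definition 4 (Scale parameters).** *For the class $\mathcal C(\beta,D)$, set*
$$s=\eta\sqrt d,\qquad \rho=\frac{\beta\eta}{\sigma},\qquad \delta=\frac{D}{b\sigma\sqrt d},\qquad\theta=\frac{\delta}{\rho^2},$$
$$r_t=\rho\,\theta^{2^{-t}},\qquad \Gamma_T=s\,r_T\min\{D,\ \beta s\,r_T\}.$$

Here $s$ is the length of an update, and $\rho$ is the effective step size $\eta/\sigma$ times the smoothness. The quantity $\delta$ bounds the expected fraction of signs that one example changes directly. The square-root recursion is
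$$r_1^2=\delta,\qquad r_{t+1}^2=\rho\,r_t.\tag{1}$$

**Theorem 1 (Upper bound).** *If $\theta\le1$ and $D\le\beta s$, then for every $T\ge1$,*
$$\mathcal E_T(\mathcal C(\beta,D))\le7T^4\min\Big\{1,\frac{bT}n\Big\}\,\Gamma_T.$$

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that $T\ge1$, $\theta\le1$, $D\le\beta s$, $\rho\le1$ and*
$$d\ge\frac{CT^4\log(2b)}{\rho\,\delta^2}.\tag{2}$$
*Then some problem in $\mathcal C(\beta,D)$, whose sample losses are $\beta/4$-strongly convex and $3\beta/4$-smooth, satisfies*
$$\mathrm{gen}_T(f,\mathcal D)\ge c\,\frac bn\,\Gamma_T.$$

Under these conditions the two bounds differ by a factor $O(T^5)$, so strong convexity does not improve the exponents. Since $d\delta^2=(D/b\sigma)^2$, condition (2) asks that the noise in one coordinate be small compared with the Euclidean sensitivity $D/b$ of the batch gradient.

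The lower bound rests on the inequality $\eta\|w-w'\|_1\le\|w-w'\|^2$, valid on the lattice $\eta\mathbb Z^d$. It implies that every $\beta$-Lipschitz vector field on the lattice with entries at most $\beta\eta$ is the restriction of the gradient of an $O(\beta)$-smooth function. No integrability condition is needed.

We choose a field that decodes the first batch from one block of coordinates and pushes a second block toward the corresponding codeword. The strength of the push is the square root of the current decoding margin. A last term, whose gradient vanishes on the lattice, converts the stored codeword into a generalization gap.

### 4.2 Dependence on the Batch Size

We now keep the update length fixed and make the noise proportional to $L/\sqrt d$, the size of a coordinate of a dense gradient. This is the noise scale of the synthetic experiments in Anonymous (2026). The constant of proportionality may be arbitrarily large.

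**Theorem 3.** *Fix $s,\nu>0$, and let $\eta=s/\sqrt d$ and $\sigma=\nu L/\sqrt d$. There are $c,C>0$, depending only on $s$ and $\nu$, such that for all $T\ge1$, $1\le b\le n$ and $d\ge CT^4b^2\log(2b)$,*
$$cL\,\frac bn\,b^{-2^{1-T}}\le\mathcal E_T(\mathcal C_{\rm cv})\le\mathcal E_T(\mathcal C_{\rm nc})\le CLT^4\min\Big\{1,\frac{bT}n\Big\}\,b^{-2^{1-T}}.$$
*The last inequality holds in every dimension. If $b=n$, then in every dimension we also have*
$$\mathcal E_T(\mathcal C_{\rm nc})\le\frac{2Ls\,T^{3/2}\sqrt d}{\nu n}.\tag{3}$$

For $b=1$ and fixed $T$, the rate is $1/n$. For $b=n$, it is $n^{-2^{1-T}}$. For any fixed $\epsilon>0$, the full-batch error tends to zero, uniformly in $d$, when $T\le(1-\epsilon)\log_2\log_2n$. In the stated dimensions, it is at least $cL/2$ once $T\ge\log_2\log_2n+1$. At that horizon, (3) shows that the dimension of our example is optimal up to logarithmic factors.

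For comparison, replace the sign vector by its Gaussian approximation $\kappa g+\mathcal N(0,I_d)$, where $g$ is the batch gradient. If $s\le\nu$, the argument of Hardt et al. (2016) gives error $O(LT/n)$ on $\mathcal C_{\rm cv}$ for all $b$ and $d$.

### 4.3 A Multi-Step Separation Between Gaussian and Clean signSGD

**Theorem 4.** *Let $b=1$, and fix $\beta,D,\eta,\sigma>0$ with $\sigma\ge\beta\eta$. There are $c,C,d_0>0$, depending only on these four numbers, such that for $d\ge d_0$, $n\ge1$ and $1\le T\le\log d$,*
$$\frac cn\,d^{\frac12-2^{-T-1}}\le\mathcal E_T(\mathcal C(\beta,D))\le\frac{CT^5}n\,d^{\frac12-2^{-T-1}},$$
*while*
$$\frac{D\eta T\sqrt d}{2n}\le\mathcal E^0_T(\mathcal C(\beta,D))\le\frac{2D\eta T^2\sqrt d}{n}.$$
*The Gaussian lower bound is attained by strongly convex losses. Moreover, for any fixed $L,\eta,\sigma>0$, we have $\mathcal E_1(\mathcal C_{\rm nc})=\Theta(d^{1/4}/n)$ as $d\to\infty$.*

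The last statement shows that, at fixed parameters, the factor $\sqrt d$ in the nonconvex one-step upper bound of Anonymous (2026) can be improved to $d^{1/4}$ and no further. On $\mathcal C(\beta,D)$, the successive exponents are $1/4,\,3/8,\,7/16,\dots$. Noise therefore gains a factor of order $d^{2^{-T-1}}$ for each fixed $T$. At $T=\lceil\log_2\log_2d\rceil$, the Gaussian error is already $\Omega(\sqrt d/n)$.

The multi-step statement concerns a class that bounds differences of sample gradients. We do not claim the same exponents for $\mathcal C_{\rm nc}$ when $T\ge2$.

## 5 Conclusion

In high dimension and on Euclidean-smooth losses, each step of Gaussian signSGD can take a square root of the influence of one example. This determines the exponent of the batch size when $\eta,\sigma\propto d^{-1/2}$, and the exponent of the dimension when $\eta$ and $\sigma\ge\beta\eta$ are fixed.

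These are worst-case statements about the expected gap of the last iterate, started at zero with a constant step size. The hard losses depend on the parameters of the algorithm, including its lattice spacing. We have not determined the polynomial dependence on $T$.

## References

Anonymous. Stability and generalization of noisy signSGD: From sign discontinuity to Gaussian smoothing. Submission to ICLR 2027, 2026.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167, 2021.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018. arXiv:1706.02235.

A. Banerjee, T. Chen, X. Li, and Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. *ICML*, 2022.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

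T. Boudou, B. Le Bars, N. Gupta, and A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. arXiv:1906.01736, 2019.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

F. Huang, G. Zhang, and S. Chen. CLion: Efficient cautious Lion optimizer with enhanced generalization. arXiv:2604.14587, 2026.

K. E. Nikolakakis, A. Karbasi, and D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

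M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

J. Shin and S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

## A The Upper Bound

### A.1 Proof of Theorem 1

Fix $z_0\in\mathcal Z$ and put $\bar f(w)=f(w,z')-f(w,z_0)$. This function is $D$-Lipschitz and $2\beta$-smooth. Since $W_T$ and $W_T'$ have the same law, Lemma 1 gives
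$$\mathrm{gen}_T=|\mathbb E[\bar f(W_T)-\bar f(W_T')]|.$$
Couple the runs through the same batches and noises. They coincide unless some batch contains index 1, which has probability at most $\min\{1,bT/n\}$. From now on, condition on the data and the batches. It suffices to bound the conditional expectation by $7T^4\Gamma_T$ in absolute value.

Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$ and $h_t=W_t-W_t'$, and define $\mu_t=(\mathbb E\|h_t\|^2)^{1/2}/s$. Let $\zeta_t,\zeta_t'$ be the two sign vectors, let $e_t=\zeta_t-\zeta_t'$, and let $\Delta_t$ be the difference of the batch gradients. Then $\|\Delta_t\|\le\beta\|h_t\|+D/b$, so
$$\frac\eta\sigma\,\mathbb E\|\Delta_t\|\le s(\rho\mu_t+\delta).\tag{4}$$

**Distance between the runs.** Expand $\|h_t-\eta e_t\|^2$ and apply Lemma 2(a) below. This gives
$$\mathbb E[\|h_{t+1}\|^2\mid\mathcal F_t]\le\|h_t\|^2+2(\|h_t\|+s)\frac\eta\sigma\|\Delta_t\|.$$
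Since $\|h_t\|\le2ts$, we obtain
$$\mu_{t+1}^2\le\mu_t^2+2(2t+1)(\rho\mu_t+\delta).$$
We claim that $\mu_t\le2t^2r_t$. This holds at $t=0$. The sequence $r_t$ is nondecreasing because $\theta\le1$. If the claim holds at $t$, then (1) gives
$$\rho\mu_t+\delta\le(2t^2+1)r_{t+1}^2.\tag{5}$$
Hence
$$\mu_{t+1}^2\le[4t^4+2(2t+1)(2t^2+1)]\,r_{t+1}^2\le4(t+1)^4r_{t+1}^2,$$
which proves the claim. Lipschitz continuity now yields
$$|\mathbb E[\bar f(W_T)-\bar f(W_T')]|\le2T^2Ds\,r_T.\tag{6}$$

**A second-order estimate.** By smoothness and $h_T=-\eta\sum_{t<T}e_t$,
$$|\mathbb E[\bar f(W_T)-\bar f(W_T')]|\le\eta\sum_{t<T}|\mathbb E\langle\nabla\bar f(W_T'),e_t\rangle|+\beta s^2\mu_T^2.$$
Given $\mathcal F_t$ and $\zeta_t'$, the point $W_T'$ depends only on later noises, so it is conditionally independent of $e_t$. We may therefore replace $e_t$ by $\mathbb E[e_t\mid\mathcal F_t,\zeta_t']$ in each summand. Lemma 2(b), (4) and (5) bound the right-hand side by
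$$3Ds\sum_{t<T}(2t^2+1)r_T^2+4T^4\beta s^2r_T^2\le7T^4\beta s^2r_T^2.$$
Here we used $\sum_{t<T}(2t^2+1)\le T^3$ and $D\le\beta s$. Taking the minimum with (6) completes the proof. ∎

**Lemma 2.** *Let $\zeta=\mathrm{sign}(g+\xi)$ and $\zeta'=\mathrm{sign}(g'+\xi)$, where $g,g'$ are fixed and $\xi\sim\mathcal N(0,\sigma^2I_d)$. Put $e=\zeta-\zeta'$ and $\Delta=g-g'$. Then:*

*(a) $\|\mathbb Ee\|\le\|\Delta\|/\sigma$ and $\mathbb E\|e\|^2\le2\sqrt d\,\|\Delta\|/\sigma$.*

*(b) $\mathbb E\big\|\mathbb E[e\mid\zeta']\big\|\le3\|\Delta\|/\sigma$.*

#### A.1.1 Proof of Lemma 2

Each $e_j$ is either always nonnegative or always nonpositive. Hence $\mathbb E|e_j|=|q(g_j)-q(g_j')|\le|\Delta_j|/\sigma$. Also $e_j^2=2|e_j|$ almost surely. This proves (a).

For (b), independence of the coordinates gives $\mathbb E[e_j\mid\zeta']=\mathbb E[e_j\mid\zeta_j']$. Put $P=\Phi(g_j/\sigma)$ and $P'=\Phi(g_j'/\sigma)$. After reversing all signs in coordinate $j$ if necessary, we may assume $P\le P'$. The conditional mean equals $-2(P'-P)/P'$ with probability $P'$, and is zero otherwise. Its second moment is
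$$4(P'-P)^2/P'\le16(\sqrt{P'}-\sqrt P)^2.$$
Since $\Phi(x)\ge\phi(|x|+1)$, we have $\phi(x)^2/\Phi(x)\le\exp(1)/\sqrt{2\pi}<2$. Thus the squared derivative of $\sqrt\Phi$ is at most $1/2$, and the second moment is at most $8\Delta_j^2/\sigma^2$. Sum over $j$ and apply Jensen's inequality. ∎

## B A Loss That Amplifies and Stores the First Batch

Throughout this appendix, $\rho\le1$ and $D\le\beta s$. The construction takes the following inputs:

- integers $m\ge1$ and $N\ge12m$ with $d/4\le N\le d/2$;
- vectors $H_1,\dots,H_m\in\{\pm1\}^N$;
- numbers $0<\gamma\le\delta/4$ and $0<\omega\le1$.

An example is a uniformly random pair $z=(k,\lambda)\in[m]\times\{\pm1\}$. A point of $\eta\mathbb Z^d$ is written $w=\eta(x,y,\cdot)$ with $x,y\in\mathbb Z^N$. Accordingly, $W_t=\eta(X_t,Y_t,\cdot)$.

**Scales.** Put $\varepsilon=\phi(4)/2560$ and
$$U_t=\varepsilon^2\rho^2\omega^{2^{1-t}}\quad(t\ge1),\qquad\alpha=U_1/4,\qquad\tau=U_2/2,$$
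$$R=\tfrac12\eta\sqrt{NU_T},\qquad\Lambda=\min\{\beta R^2/80,\ DR/40\}.$$
Then $U_t\le U_{t+1}=\varepsilon\rho\sqrt{U_t}\le1$, and
$$R\ge\tfrac14\varepsilon s\rho\,\omega^{2^{-T}}.\tag{7}$$

**Decoding margins.** Choose codewords $Q_a\in\{\pm1\}^N$, indexed by $a\in\{\pm1\}^m$, with pairwise Hamming distances at least $N/4$. A random choice succeeds with positive probability because $4^me^{-N/8}<1$. Define
$$\chi_k(x)=\frac{\langle H_k,x\rangle}N-\frac\gamma2,\qquad p_a(x)=\Big[\min\Big\{\alpha,\ \frac{\|x\|_1}N,\ \min_ka_k\chi_k(x)\Big\}\Big]_+,$$
$$u_a(y)=\Big[\min\Big\{1,\ \min_{a'\ne a}\frac{\langle Q_a-Q_{a'},y\rangle}{2N}-\tau\Big\}\Big]_+.$$
These margins take values in $[0,1]$, vanish at zero and are $1/N$-Lipschitz in $\ell_1$. At any point, at most one $p_a$ and at most one $u_a$ are positive.

**The field and the readout.** Let $\pi_a(w)=p_a(x)$ if $T=1$, and $\pi_a(w)=u_a(y)$ if $T\ge2$. On the lattice, set
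$$g(w)=-\frac{\beta\eta}{160}\sum_a\Big(\sqrt{p_a(x)}+\sqrt{u_a(y)}\Big)(0,Q_a,0),\qquad A_k(w)=\sum_aa_k\min\Big\{1,\frac{4\pi_a(w)}{U_T}\Big\}.$$

**Proposition 1.** *There are functions $F,\Psi_1,\dots,\Psi_m$ on $\mathbb R^d$ with $\nabla F=g$, $\Psi_k=A_k$ and $\nabla\Psi_k=0$ on $\eta\mathbb Z^d$, such that the two losses*
$$f_\pm(w,(k,\lambda))=\frac\beta4\|w\|^2+F(w)-\lambda\frac{\gamma b}\kappa\langle(H_k,0,0),w\rangle\pm\Lambda\lambda\Psi_k(w)$$
*have the following properties.*

*(a) They are $\beta/4$-strongly convex and $3\beta/4$-smooth, and they define problems in $\mathcal C(\beta,D)$. On the lattice, $\|\nabla f_\pm(w,z)-\frac\beta2w\|_\infty\le\beta\eta$.*

*(b) Let $\hat a_k$ be the sign of $\chi_k(X_1)$, with ties broken as $+1$, and put*
$$\epsilon_1=\mathbb P\big(\min_k|\chi_k(X_1)|<\alpha\big),\qquad\epsilon_2=T2^m\exp\Big(-\frac{N\tau^2}{2T^2}\Big).$$
*At least one of the two losses satisfies*
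$$\mathrm{gen}_T\ge\frac\Lambda n\Big[\mathbb E\sum_{i\in B_0}\lambda_i\hat a_{k_i}-2bT(\epsilon_1+\epsilon_2)\Big].\tag{8}$$

### B.1 Proof of Proposition 1

**Extension from the lattice.** Between lattice points $w$ and $w'$, each margin changes by at most
$$\frac{\|w-w'\|_1}{\eta N}\le\frac{\|w-w'\|^2}{\eta^2N}.$$
Its square root therefore changes by at most $\|w-w'\|/(\eta\sqrt N)$. At most two margins of each family change. It follows that
$$\|g(w)-g(w')\|\le\frac\beta{40}\|w-w'\|,\qquad|A_k(w)-A_k(w')|\le\frac{2}{R^2}\|w-w'\|^2.$$
Moreover $\|g\|_\infty\le\beta\eta/80$, so
$$\tfrac12|\langle g(w)+g(w'),w'-w\rangle|\le\frac{\beta\eta}{80}\|w-w'\|_1\le\frac\beta{80}\|w-w'\|^2.$$
Lemma 3 below, applied with values zero and gradients $g$, gives a $\beta/8$-smooth function $F$.

Next, extend $A_k$ by zero to all points at distance at least $R$ from the lattice. Since $|A_k|\le1$, its increment bound remains valid on this larger set. Lemma 3, applied with gradients zero, gives a $10/R^2$-smooth function $\Psi_k$. Every point of $\mathbb R^d$ is within distance $R$ of a zero of $\nabla\Psi_k$, so $\|\nabla\Psi_k\|\le10/R$. Thus $\Lambda\Psi_k$ is $\beta/8$-smooth and $D/4$-Lipschitz.

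**Part (a).** The quadratic term has Hessian $\frac\beta2I$, and the remaining terms together are $\beta/4$-smooth. Since $\gamma\le\delta/4$, the gradient of the linear term has norm at most $D\sqrt\pi/8\le D/4$. Its entries are at most $D/\sqrt d\le\beta\eta$ in absolute value, and its support is disjoint from that of $g$. These facts give all the assertions.

**Part (b).** The two losses generate the same iterates, because their gradients agree on the lattice. The readout has population mean zero. Their signed expected gaps are therefore a common number plus or minus
$$\frac\Lambda n\,\mathbb E\sum_{i=1}^n\lambda_iA_{k_i}(W_T).$$
One of the gaps is at least this large in absolute value.

Let $B=\bigcup_{t<T}B_t$. Given the batches, the terms with $i\notin B$ have mean zero.

Outside an event of probability $\epsilon_1$, we have $p_{\hat a}(X_1)=\alpha$, because $\|X_1\|_1=N$. For $T=1$, this gives $A_k(W_T)=\hat a_k$ for all $k$. For $T\ge2$, Lemma 4 gives the same conclusion outside a further event of probability at most $\epsilon_2$.

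Replacing $A_{k_i}(W_T)$ by $\hat a_{k_i}$ for all $i\in B$ thus changes the expected sum by at most $2bT(\epsilon_1+\epsilon_2)$. After this replacement, the terms with $i\notin B_0$ have mean zero. This proves (8). ∎

**Lemma 3 (Smooth interpolation).** *Let $E\subset\mathbb R^d$, $V:E\to\mathbb R$ and $g:E\to\mathbb R^d$. Suppose that for some $K>0$ and all $w,w'\in E$,*
$$\big|V(w')-V(w)-\tfrac12\langle g(w)+g(w'),w'-w\rangle\big|\le K\|w-w'\|^2,\qquad\|g(w)-g(w')\|\le K\|w-w'\|.$$
*Then some $5K$-smooth function on $\mathbb R^d$ has values $V$ and gradients $g$ on $E$.*

**Lemma 4 (Amplification).** *Let $T\ge2$. Condition on the data, the batches and all noises in the first block. If $p_a(X_1)=\alpha$, then $u_a(Y_T)\ge U_T$ with conditional probability at least $1-\epsilon_2$.*

**Lemma 5 (A scalar chain).** *Given i.i.d. scalar noises $\xi_t\sim\mathcal N(0,\sigma^2)$ and inputs $v_t$, let*
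$$Z_0=0,\qquad Z_{t+1}=Z_t-\mathrm{sign}\big(\tfrac{\beta\eta}2Z_t-v_t+\xi_t\big).$$
*Let $Z^0$ be the chain with the same noises and zero inputs.*

*(a) Almost surely, increasing the inputs before time $t$ cannot decrease $Z_t$. If all $|v_t|\le\beta\eta$, then $|Z_t-Z_t^0|\le2$. Here the inputs may be random, provided that $\xi_t$ is independent of $(Z_t,v_t)$.*

*(b) $\mathbb E\cosh(\sqrt\rho\,Z_t^0/2)\le4$ for all $t$.*

*(c) If the inputs are deterministic and lie in $[0,\sigma]$, then $\mathbb EZ_{t+1}\ge\phi(4)v_t/\sigma$.*

#### B.1.1 Proof of Lemma 3

We use the theorem of Wells (1973), in the form of Azagra et al. (2018, Theorem 3.4). For an arbitrary subset $E$ of a Hilbert space, an $M$-smooth extension exists if, for all $w,w'\in E$,
$$V(w')\le V(w)+\tfrac12\langle g(w)+g(w'),w'-w\rangle+\frac M4\|w-w'\|^2-\frac1{4M}\|g(w)-g(w')\|^2.$$
This holds with $M=5K$, since $5/4-1/20\ge1$. ∎

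#### B.1.2 Proof of Lemma 4

For each $j$, the process $Q_{a,j}Y_{t,j}$ is a chain as in Lemma 5. Its noises $Q_{a,j}\xi_{t,N+j}$ are i.i.d. Gaussian under the conditioning, and its inputs are
$$v_{t,j}=\frac{\beta\eta}{160}\sum_{a'}\Big(\sqrt{p_{a'}(X_t)}+\sqrt{u_{a'}(Y_t)}\Big)Q_{a',j}Q_{a,j}.$$
Let $Z_{t,j}$ use the same noises with the deterministic inputs $v_0=0$ and $v_t=\beta\eta\sqrt{U_t}/320$ for $t\ge1$. These reference chains are i.i.d. over $j$. We have $\mathbb EZ_{1,j}=0$, and Lemma 5(c) gives
$$\mathbb EZ_{t+1,j}\ge8\varepsilon\rho\sqrt{U_t}=8U_{t+1}\qquad(t\ge1).$$

For $a'\ne a$, let $J(a')$ be the set of coordinates on which $Q_a$ and $Q_{a'}$ differ. Then $|J(a')|\ge N/4$ and
$$\frac{\langle Q_a-Q_{a'},Y_t\rangle}{2N}=\frac1N\sum_{j\in J(a')}Q_{a,j}Y_{t,j}.$$
Since $|Z_{t,j}|\le T$, Hoeffding's inequality shows that, with probability at least $1-\epsilon_2$,
$$\frac1N\sum_{j\in J(a')}Z_{t,j}\ge\frac14\mathbb EZ_{t,1}-\tau\quad\text{for all }a'\ne a\text{ and }1\le t\le T.\tag{9}$$
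On this event, we show by induction that $v_{t,j}\ge v_t$ for all $j$.

At $t=0$, all margins vanish. Hence $v_{0,j}=0$ and $Q_{a,j}Y_{1,j}=Z_{1,j}$.

At $t=1$, (9) gives $u_{a'}(Y_1)=0$ for every $a'\ne a$. Also $p_a(X_1)=\alpha$, so all other $p_{a'}(X_1)$ vanish. Thus $v_{1,j}\ge\beta\eta\sqrt\alpha/160=v_1$.

For $2\le t\le T$, the induction hypothesis and Lemma 5(a) give $Q_{a,j}Y_{t,j}\ge Z_{t,j}$. By (9),
$$u_a(Y_t)\ge\min\{1,\,2U_t-2\tau\}\ge U_t.$$
All other $u_{a'}(Y_t)$ therefore vanish. At most one $p_{a'}(X_t)$ is positive, and it is at most $\alpha\le U_t/4$. Hence
$$v_{t,j}\ge\frac{\beta\eta}{160}\big(\sqrt{U_t}-\sqrt\alpha\big)\ge v_t.$$
This completes the induction. The margin bound at $t=T$ is the assertion. ∎

#### B.1.3 Proof of Lemma 5

(a) Almost surely no sign is zero, so two chains differ by an even integer. A nonzero difference cannot strictly change sign in one step. If the chains are equal, their order after the step follows the order of their inputs. This proves monotonicity.

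The process $Z-2$ obeys the same recursion with inputs $v_t-\beta\eta\le0$ and starts at $-2$. The same argument gives $Z_t-2\le Z_t^0$. Symmetrically, $Z_t+2\ge Z_t^0$.

(b) Put $h=\sqrt\rho/2\le1/2$ and $V_t=\cosh(hZ_t^0)$. Then
$$\mathbb E[V_{t+1}\mid Z_t^0]=V_t\cosh h-q\big(\tfrac{\beta\eta}2Z_t^0\big)\sinh(hZ_t^0)\sinh h.$$
The subtracted term is nonnegative, and $\cosh h\le1+0.52h^2$.

If $h|Z_t^0|\ge1$, then $|q(\frac{\beta\eta}2Z_t^0)|\ge2\Phi(\sqrt\rho)-1\ge1.36h$ and $|\sinh(hZ_t^0)|\ge0.76V_t$. The conditional mean is then at most $(1-h^2/2)V_t$. If $h|Z_t^0|<1$, then $V_t<1.55$. In both cases,
$$\mathbb E[V_{t+1}\mid Z_t^0]\le(1-h^2/2)V_t+2h^2.$$
Induction from $V_0=1$ gives $\mathbb EV_t\le4$.

(c) By (a), $Z_t\ge Z_t^0$. Put $G=\beta\eta Z_t^0/2$. Symmetry gives $\mathbb EZ_t^0=\mathbb Eq(G)=0$, so $\mathbb EZ_t\ge0$. Since $q$ is $1/\sigma$-Lipschitz,
$$\mathbb EZ_{t+1}\ge(1-\rho/2)\,\mathbb EZ_t+\mathbb E[q(G)-q(G-v_t)].$$
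By (b) and $\rho\le1$, we have $\mathbb P(|G|>3\sigma)\le4/\cosh3<1/2$. The difference $q(G)-q(G-v_t)$ is always nonnegative, and it is at least $2\phi(4)v_t/\sigma$ when $|G|\le3\sigma$. This proves (c). ∎

## C Lower Bounds and Exact Exponents

### C.1 Proof of Theorem 2

The hypotheses give $b\delta\le\rho\le1$, so (2) implies $d\ge Cb^2\log2$. Let $m$ be the power of two with $b\le m<2b$, and let $N$ be the largest multiple of $m$ not exceeding $d/2$. For large $C$, we have $N\ge\max\{d/4,12m\}$.

Let $H_k$ be row $k$ of an $m\times m$ Hadamard matrix, repeated $N/m$ times. These vectors are orthogonal. Apply Proposition 1 with
$$\gamma=\frac{\delta}{25\sqrt T},\qquad\omega=\frac\theta{\sqrt T}.$$

**Decoding the first batch.** Put
$$n_k=\sum_{i\in B_0}\lambda_i\mathbf 1\{k_i=k\},\qquad M_j=\sum_kn_kH_{k,j}.$$
Orthogonality gives $N^{-1}\sum_jH_{k,j}M_j=n_k$. Given the first batch, the coordinates $X_{1,j}$ are independent signs with means $q(\gamma M_j/\kappa)$. Unconditionally, each $M_j$ is a sum of $b$ independent uniform signs, so $\mathbb E|M_j|^3\le(3b^2)^{3/4}$.

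Since $|q(v)-\kappa v|\le\kappa|v|^3/(6\sigma^2)$,
$$\mathbb E\,\frac1N\sum_j|q(\gamma M_j/\kappa)-\gamma M_j|\le\frac\pi{12}\gamma^3(3b^2)^{3/4}\le\gamma^3b^2\le\frac\gamma{625T}.$$
By Markov's inequality, this average exceeds $\gamma/8$ with probability less than $1/(60T)$.

By Hoeffding's inequality, the probability that some $\langle H_k,X_1\rangle/N$ deviates from its conditional mean by more than $\gamma/8$ is at most $2m\exp(-N\gamma^2/128)$. We have $N\gamma^2\ge d\delta^2/(2500T)$. For large $C$, (2) makes this probability at most $1/(60T)$.

Thus, with probability at least $1-1/(30T)$,
$$|\chi_k(X_1)-\gamma(n_k-\tfrac12)|\le\gamma/4\quad\text{for all }k.$$
Each $n_k$ is an integer. On this event, therefore, $\hat a_kn_k=|n_k|$ and $|\chi_k(X_1)|\ge\gamma/4\ge\alpha$. In particular, $\epsilon_1\le1/(30T)$.

The sum $\sum_k|n_k|$ is at least the number of values of $k$ that occur exactly once in the batch. This number has mean $b(1-1/m)^{b-1}\ge b/e$. Consequently,
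$$\mathbb E\sum_{i\in B_0}\lambda_i\hat a_{k_i}\ge\frac be-\frac b{15}.$$

**Amplification and readout.** We have $\tau^2=\varepsilon^4\rho^2\delta/(4\sqrt T)$. Condition (2) and $\rho/\delta\ge b$ give $d\rho^2\delta\ge CT^4b\log2$. Hence $\epsilon_2\le1/(60T)$ for large $C$. The bracket in (8) is then at least
$$b\Big(\frac1e-\frac1{15}-\frac1{10}\Big)\ge\frac b5.$$
Finally, $T^{-2^{-T-1}}\ge1/2$, so (7) gives $R\ge\varepsilon sr_T/8$. Therefore $\Lambda$ is at least an absolute constant times $\Gamma_T$. ∎

**Remark 1 (Unbiased signs).** If also $\rho T\le1$, Theorem 2 remains true for noise with independent coordinates uniform on $[-\sigma,\sigma]$. Every gradient coordinate encountered is at most $\beta\eta T\le\sigma$ in absolute value, and $q(v)=v/\sigma$ on this range. The expected update is thus exactly a gradient step. Take $\kappa=1/\sigma$ in the construction. The cubic error above vanishes, and Lemma 5(c) follows from the identity $\mathbb EZ_{t+1}=(1-\rho/2)\mathbb EZ_t+v_t/\sigma$. The rest of the proof is unchanged.

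### C.2 Proof of Theorem 3

**Upper bound.** Apply Theorem 1 with $D=2L$ and $\beta=L\max\{2,\,2/s,\,\sqrt{2\nu}/s\}$. Then $\mathcal C_{\rm nc}\subset\mathcal C(\beta,D)$, $D\le\beta s$ and $\theta\le1/b$. Also
$$\Gamma_T\le\beta s^2\rho^2b^{-2^{1-T}},$$
and both $\beta/L$ and $\rho$ depend only on $s$ and $\nu$.

**Lower bound.** Choose instead
$$\rho=\min\Big\{1,\frac1{36\nu^2},\frac{2s}\nu\Big\},\qquad\beta=\frac{\rho\nu L}s,\qquad D=\rho\beta s.$$
Then $\beta\le2L$, $6\beta s/\sqrt\rho\le L$, $\delta=\rho^2/b$ and $\theta=1/b$. The assumed lower bound on $d$ implies (2). Theorem 2 supplies a loss $f$ from Proposition 1 with $\mathrm{gen}_T\ge c_0(b/n)\Gamma_T$, where $c_0$ is absolute and
$$\Gamma_T=\beta s^2\rho^2b^{-2^{1-T}}\ge\beta s^2\rho^2/b.$$

It remains to make the loss globally Lipschitz. Define
$$\tilde f(w,z)=\inf_v\{f(v,z)+L\|w-v\|\}.$$
This function is convex and $L$-Lipschitz. Its convex conjugate is the restriction of $f^*$ to the ball of radius $L$, which is $1/\beta$-strongly convex. Hence $\tilde f$ is $\beta$-smooth and defines a problem in $\mathcal C_{\rm cv}$.

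Wherever $\|\nabla f(w,z)\|\le L$, convexity gives $\tilde f(w,z)=f(w,z)$. The gradients also agree there, since $\tilde f\le f$ and both functions are differentiable.

Let $Z_{t,j}^0$, for $j\in[d]$, be the zero-input chains driven by the algorithm's noises. Lemma 5(b) gives $\mathbb E(Z_{t,j}^0)^2\le24/\rho$ and $\mathbb E(Z_{t,j}^0)^4\le1152/\rho^2$. By Chebyshev's inequality, the event
$$\mathcal G=\Big\{\sum_j(Z_{t,j}^0)^2\le64d/\rho\ \text{ for all }t\le T\Big\}$$
has probability at least $1-T/d$. It depends only on the noises.

By Proposition 1(a) and Lemma 5(a), every run on $f$ satisfies $|W_{t,j}/\eta-Z_{t,j}^0|\le2$. On $\mathcal G$, it follows that
$$\|W_t\|\le10s/\sqrt\rho,\qquad\|\nabla f(W_t,z)\|\le\tfrac\beta2\|W_t\|+\beta s\le L$$
for all $z$ and $t\le T$. Thus, on $\mathcal G$, the losses $f$ and $\tilde f$ produce the same iterates and the same final loss values for every dataset.

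All outputs lie in the ball of radius $sT$. On this ball, both losses have gradient norm at most $2\beta sT$, and hence oscillation at most $4\beta s^2T^2$. Under the shared coupling, the two integrands in Lemma 1 can differ only if $\mathcal G$ fails and index 1 is sampled. These two events are independent. Therefore
$$|\mathrm{gen}_T(f,\mathcal D)-\mathrm{gen}_T(\tilde f,\mathcal D)|\le\frac{bT}n\cdot\frac Td\cdot8\beta s^2T^2.$$
This is at most $c_0b\Gamma_T/(2n)$ once $d\ge16T^4b/(c_0\rho^2)$, which the dimension assumption ensures for large $C$.

**Proof of (3).** At a common iterate, the full-batch gradients of neighboring datasets differ by at most $2L/n$. By data processing, the Kullback–Leibler divergence between their updates is at most $(2L/n)^2/(2\sigma^2)=2d/(\nu n)^2$. The chain rule and Pinsker's inequality bound the total variation distance between the outputs by $\sqrt{Td}/(\nu n)$. A sample loss oscillates by at most $2LsT$ over the possible outputs. Lemma 1 now gives (3). ∎

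### C.3 Proof of Theorem 4

**Gaussian upper bound.** Here $\rho$ is fixed and $\theta=D/(\sigma\rho^2\sqrt d)$. For large $d$, we have $\theta\le1$ and $D\le\beta s$. Also $sr_T\asymp d^{1/2-2^{-T-1}}$, with constants independent of $T$. Theorem 1 and $\Gamma_T\le Dsr_T$ give the bound. This part does not require $\rho\le1$.

**Gaussian lower bound.** Apply Proposition 1 with $m=1$, $N=\lfloor d/2\rfloor$, $H_1=\mathbf 1_N$ and $\gamma=\delta/4$. As $d\to\infty$, we have $\gamma\sqrt N\to\psi:=D/(4\sqrt2\sigma)$.

Given the label $\lambda$ of the first sampled example, the coordinates of $X_1$ are i.i.d. signs with mean $\lambda q(\gamma/\kappa)=\lambda\gamma(1+o(1))$. By the central limit theorem, $\sqrt N\chi_1(X_1)$ converges in law to $\mathcal N((\lambda-\frac12)\psi,1)$. Hence
$$\mathbb E[\lambda\hat a_1]\longrightarrow c_*:=\Phi(\psi/2)-\Phi(-3\psi/2)>0.$$
The law of $X_1$ does not depend on $T$ or $\omega$.

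Choose $\omega=c_*/(T\sqrt N)$. For large $N$, every atom of the binomial sum $\sum_jX_{1,j}$ has mass at most $N^{-1/2}$, and the atoms are spaced by two. Since $\alpha\le\omega/16$,
$$\epsilon_1\le\frac{\alpha N+1}{\sqrt N}\le\frac{c_*}{16T}+\frac1{\sqrt N}.$$
Also $N\tau^2/T^2\asymp\sqrt N/T^3$, so $T\epsilon_2\to0$ uniformly over $T\le\log d$. The bracket in (8) is therefore at least $c_*/2$ for large $d$.

By (7) and $T^{-2^{-T}}\ge1/2$, we have $R\gtrsim d^{1/2-2^{-T-1}}\ge d^{1/4}$. Thus $\Lambda=DR/40$ for large $d$, and (8) proves the lower bound.

**Clean signSGD.** Coupled outputs differ with probability at most $T/n$, and then by at most $2sT$. The $D$-Lipschitz function $\bar f$ from Appendix A gives the upper bound.

For the lower bound, take a uniform label $\lambda\in\{\pm1\}$ and the loss $f(w,\lambda)=-\lambda D\langle\mathbf 1_d,w\rangle/(2\sqrt d)$. If $B_t=\{i_t\}$, then $W_T=\eta\sum_{t<T}\lambda_{i_t}\mathbf 1_d$. The generalization error is exactly $DsT/(2n)$.

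**The class $\mathcal C_{\rm nc}$ at $T=1$.** The upper bound follows from $\mathcal C_{\rm nc}\subset\mathcal C(2L,2L)$. For the lower bound, use the Gaussian construction above with $D=2L$ and $\beta=\min\{2L,\sigma/\eta\}$, and delete the term $\frac\beta4\|w\|^2+F(w)$. This term does not depend on the example and has zero gradient at the origin. Deleting it changes neither the first update nor the gap. The remaining loss is $L$-Lipschitz and $\beta/8$-smooth, so it defines a problem in $\mathcal C_{\rm nc}$. ∎
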